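# A short proof of the residual test for consistent estimation of causal effects in linear non-Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression estimate of a causal effect can be trusted only if the right covariates have been adjusted for. Entner, Hoyer and Spirtes (2012) showed that in linear non-Gaussian models this can be checked by testing two regression residuals for independence. Their proof describes by active paths which disturbances enter each residual, and then joins such paths together. We give a proof with no analysis of paths. It rests on one elementary identity: the product of the coefficients of a disturbance in the two residuals is, up to a positive factor, the derivative of the estimated effect with respect to the variance of that disturbance. We also show that the faithfulness assumption of the theorem must cover the disturbances, as it tacitly does in the original proof, and that without any faithfulness assumption the test can wrongly accept at no more than one scale of the treatment's disturbance.

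## 1 Introduction

When an experiment is out of reach, the effect of a treatment $x$ on an outcome $y$ is commonly estimated by regressing $y$ on $x$ and a set $\mathcal{Z}$ of covariates. The choice of $\mathcal{Z}$ matters, since both omitting a confounder and including a collider can make the estimator inconsistent. Given the causal graph, the back-door criterion guides this choice (Pearl, 2009). Often, however, only a rough temporal order of the variables is known.

For linear models with non-Gaussian disturbances, Entner et al. (2012) proposed a test that needs no more than such an order. One computes the residual $r_x$ of $x$ on $\mathcal{Z}$ and the residual $r_y$ of $y$ on $x$ and $\mathcal{Z}$, and accepts the estimate if $r_x$ is non-Gaussian and independent of $r_y$. Most of the work in their proof is graphical. A lemma characterizes, by several kinds of active paths, the disturbances that occur in a residual. Paths obtained under two different conditioning sets are then concatenated, once for each direction of the theorem, with the details given in a supplement.

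In this paper we hold the graph and its coefficients fixed, and instead *vary the variances of the disturbances*. Differentiating the equation $\operatorname{cov}(r_x,r_y)=0$ shows that a disturbance occurs in both residuals exactly when the estimated effect has a nonzero derivative with respect to its variance. This replaces the path lemma and both concatenations. We cite only the Darmois-Skitovitch theorem, the back-door criterion and the soundness of d-separation, all three of which the original proof also uses.

The closest later argument we know is that of Henckel et al. (2022, supplement). They prove that the two residuals are independent for every valid adjustment set, again by showing through path lemmas that no disturbance is shared. Silva and Shimizu (2015, Theorem 2) give a related criterion, valid for almost all coefficients when every disturbance is non-Gaussian, and Schultheiss et al. (2024) use higher moments of the residuals to detect confounding.

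The identity we use is itself classical. It is the formula for the sensitivity of a weighted least squares coefficient to the weight of one case (Belsley et al., 1980, Ch. 2), with disturbances as cases and variances as weights. The view of faithfulness as stability under changes of parameters is taken from Pearl (2009, Sec. 2.4), and invariance of regression coefficients is central to Peters et al. (2016) and Buja et al. (2019). What is new here, to our knowledge, is the use of the identity to remove the graphical work from the theorem.

## 2 Model and Method

### 2.1 A Simple Example

Consider the model with a single confounder,
$$w=e_w,\qquad x=\gamma w+e_x,\qquad y=\alpha x+\beta w+e_y,$$
where the disturbances are independent with variances $s_w,s_x,s_y$. Regressing $y$ on $x$ alone gives in the limit the coefficient
$$a=\alpha+\delta,\qquad \delta=\frac{\beta\gamma s_w}{\gamma^2s_w+s_x},$$
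and the residuals are
$$r_x=\gamma e_w+e_x,\qquad r_y=(\beta-\gamma\delta)e_w-\delta e_x+e_y .$$
Differentiating $a$, we find
$$\frac{\partial a}{\partial s_w}=\frac{\gamma\,(\beta-\gamma\delta)}{\operatorname{var}(r_x)},\qquad \frac{\partial a}{\partial s_x}=\frac{1\cdot(-\delta)}{\operatorname{var}(r_x)},\qquad \frac{\partial a}{\partial s_y}=\frac{0\cdot 1}{\operatorname{var}(r_x)}.$$
Each numerator is the product of the coefficients of the corresponding disturbance in $r_x$ and $r_y$. Lemma 1 in the Appendix shows that this holds in every model.

### 2.2 Problem Definition

We use the model of Entner et al. (2012). The variables $\mathcal{V}=\{x,y\}\cup\mathcal{W}\cup\mathcal{U}$, with $\mathcal{W}$ the observed covariates and $\mathcal{U}$ latent, are the vertices of a directed acyclic graph (DAG) and satisfy
$$\boldsymbol{v}=\mathbf{B}\boldsymbol{v}+\boldsymbol{e},\qquad\text{that is,}\qquad \boldsymbol{v}=\mathbf{A}\boldsymbol{e}\ \text{ with }\ \mathbf{A}=(\mathbf{I}-\mathbf{B})^{-1}. \tag{1}$$
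Here $\mathbf{B}$ holds the edge coefficients. The disturbances $e_v$ are independent with mean zero and, as is implicit in the original, have finite positive variances $\boldsymbol{s}=(s_v)_{v\in\mathcal{V}}$. No covariate is a descendant of $x$, and $y$ has no children.

The causal effect of $x$ on $y$ is $\alpha=A_{y,x}$. If $x$ and $y$ come last in the causal order, as in the original proof, this is the coefficient of the edge $x\to y$. Our argument also allows latent mediators. In either case
$$A_{w,x}=0\ \ (w\in\mathcal{W}),\qquad A_{x,x}=1,\qquad A_{y,x}=\alpha. \tag{2}$$

A set $\mathcal{Z}\subseteq\mathcal{W}$ is *admissible* if it blocks every path between $x$ and $y$ that has an arrow into $x$.

### 2.3 Statistical Test for Consistency

Fix $\mathcal{Z}\subseteq\mathcal{W}$, collect its variables in a vector $\boldsymbol{z}$, and consider the least squares regressions
$$x=\boldsymbol{b}^T\boldsymbol{z}+r_x,\qquad y=ax+\boldsymbol{c}^T\boldsymbol{z}+r_y. \tag{3}$$
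By the law of large numbers the sample coefficients converge to their population values. The theorem is asymptotic, so $a,\boldsymbol{b},\boldsymbol{c},r_x,r_y$ will always denote the population quantities. The estimator is consistent precisely when $a=\alpha$.

A model is *linearly faithful* if partial covariances vanish only where there is a d-separation. We take the graph to include each disturbance $e_w$ as a vertex, with the single edge $e_w\to w$, and we need only the following instances.

> **(F)** For each $w\in\mathcal{V}$, if the partial covariance of $e_w$ and $y$ given $\{x\}\cup\mathcal{Z}$ is zero, then $\{x\}\cup\mathcal{Z}$ d-separates $e_w$ from $y$.

**Theorem 1** (Entner et al., 2012). *In the model of Section 2.2, for any fixed $\mathcal{Z}\subseteq\mathcal{W}$:*

*(a) If $e_x$ is non-Gaussian and $r_x$ and $r_y$ are independent, then $a=\alpha$.*

*(b) Under linear faithfulness (F), if $r_x$ is non-Gaussian and $r_x$ and $r_y$ are independent, then $a=\alpha$.*

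*(c) If $r_x$ and $r_y$ are dependent, then $\mathcal{Z}$ is not admissible.*

The Appendix contains the complete proof and can be read next.

The hypothesis of part (b) needs a comment. The original statement speaks of faithfulness of the distribution over $\mathcal{V}$, but the original proof applies it to partial correlations involving disturbances (see the proof of Lemma 1 there). Condition (F) is exactly the instance used to obtain part (b). We therefore prove (b) under the hypothesis that its original proof uses. We do not prove it under the narrower, literal reading that excludes the disturbances, because under that reading it is false, as we show next.

## 3 The Role of Faithfulness

Neither result of this section is needed for Theorem 1.

**Proposition 1.** *There is a model in which no partial correlation among the variables in $\mathcal{V}$ vanishes, $r_x$ is non-Gaussian and independent of $r_y$, and yet $a\neq\alpha$.*

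*Proof.* Take $\mathcal{Z}=\emptyset$ and
$$u=e_u,\quad w=u+e_w,\quad x=u+w+e_x,\quad y=2u+w+x+e_y,$$
with $(s_u,s_w,s_x,s_y)=(1,1,2,8)$. Let $e_w$ be uniform and the other disturbances Gaussian. Then $\alpha=1$, whereas $a=\operatorname{cov}(x,y)/\operatorname{var}(x)=14/7=2$. The residuals are
$$r_x=(2e_u+e_x)+e_w,\qquad r_y=e_u-e_x+e_y.$$
The pair $(2e_u+e_x,\,r_y)$ is jointly Gaussian, uncorrelated, and independent of $e_w$, so $r_x$ and $r_y$ are independent. The fourth cumulant of $r_x$ equals that of $e_w$, so $r_x$ is non-Gaussian.

The inverse covariance matrix of $(u,w,x,y)$ is
$$\mathbf{K}=(\mathbf{I}-\mathbf{B})^T\operatorname{diag}(\boldsymbol{s})^{-1}(\mathbf{I}-\mathbf{B})=\frac18\begin{pmatrix}24&-2&-2&-2\\-2&13&-3&-1\\-2&-3&5&-1\\-2&-1&-1&1\end{pmatrix}.$$
Marginalizing out a variable $k$ replaces $K_{ij}$ by $K_{ij}-K_{ik}K_{kj}/K_{kk}$, which keeps all off-diagonal entries negative. Hence every partial correlation, given any subset of the other variables, is positive. □

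Such examples require exact tuning of the variance of $e_x$. This follows from the argument in the Appendix, whose notation we borrow.

**Proposition 2.** *Take any model of Section 2.2, faithful or not, fix $\mathcal{Z}$, and replace $e_x$ by $te_x$ with $t>0$. There is at most one $t$ for which $r_x$ is non-Gaussian and independent of $r_y$ while $a\ne\alpha$.*

*Proof.* Suppose $t_0$ is such a value, and choose a non-Gaussian $e_w$ with $p_w\ne0$. As in the proof of Theorem 1(b), $\boldsymbol{p}$ and $\boldsymbol{h}$ do not depend on $t$, and independence of the residuals forces $q_w=0$, that is, $a=h_w/p_w$.

Lemma 1 and (4) give $\partial a/\partial s_x=(\alpha-a)/\operatorname{var}(r_x)$, and $\partial\operatorname{var}(r_x)/\partial s_x=p_x^2=1$. So $(a-\alpha)\operatorname{var}(r_x)$ is constant in $t$, and it is nonzero at $t_0$. Thus $a$ is strictly monotone in $t$ and takes the value $h_w/p_w$ only once. □

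## 4 Conclusions

The disturbances shared by the two residuals are those to whose variance the estimated effect is sensitive. An admissible set gives the same estimate for all variances, so nothing is shared. An inconsistent estimate is always sensitive to the variance of $e_x$, and under faithfulness every disturbance of $r_x$ then occurs in $r_y$ as well. The validity of the test thus follows from a property of least squares, with the graph entering only through two standard facts about covariances.

## Appendix: Proof of Theorem 1

We use three standard results.

**Darmois-Skitovitch Theorem** (Darmois, 1953; Skitovitch, 1953). If two linear forms $\sum_v p_ve_v$ and $\sum_v q_ve_v$ in finitely many independent random variables are independent, then $p_vq_v=0$ for every non-Gaussian $e_v$.

**Back-door criterion** (Pearl, 2009, Theorem 5.3.2). If $\mathcal{Z}$ is admissible, then $a=\alpha$ in every linear model with the given DAG.

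**Soundness of d-separation** (Pearl, 2009, Theorem 1.2.4). If a set d-separates two vertices of a DAG, then their partial covariance given that set is zero in every linear model with that DAG.

The last two statements concern only second moments, so they follow from their Gaussian cases. Neither asserts any independence of non-Gaussian residuals.

Let $\mathbf{A}_v$ be the row of $\mathbf{A}$ belonging to $v$, and $\mathbf{A}_{\mathcal{Z}}$ the matrix of rows belonging to $\mathcal{Z}$. By (1) and (3), $r_x=\sum_vp_ve_v$ and $r_y=\sum_vq_ve_v$, where
$$\boldsymbol{p}=\mathbf{A}_x-\boldsymbol{b}^T\mathbf{A}_{\mathcal{Z}},\qquad \boldsymbol{q}=\mathbf{A}_y-a\mathbf{A}_x-\boldsymbol{c}^T\mathbf{A}_{\mathcal{Z}}.$$
In particular, (2) gives
$$p_x=1,\qquad q_x=\alpha-a. \tag{4}$$
Part (a) is now immediate, by the same argument as in Entner et al. (2012).

*Proof of Theorem 1(a).* By the Darmois-Skitovitch theorem, $0=p_xq_x=\alpha-a$. □

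For the other two parts, fix $\mathbf{A}$ and regard $a,\boldsymbol{b},\boldsymbol{c},\boldsymbol{p},\boldsymbol{q}$ as functions of $\boldsymbol{s}\in(0,\infty)^{\mathcal{V}}$. The covariance of two linear forms in $\boldsymbol{e}$ is the inner product $\langle\boldsymbol{f},\boldsymbol{g}\rangle=\sum_vs_vf_vg_v$ of their coefficient vectors. The normal equations say that $\boldsymbol{p}$ is orthogonal to the rows of $\mathbf{A}_{\mathcal{Z}}$, and that $\boldsymbol{q}$ is orthogonal to these rows and to $\mathbf{A}_x$. Since the rows of $\mathbf{A}$ are linearly independent, the solutions are unique and smooth in $\boldsymbol{s}$, and $\operatorname{var}(r_x)=\langle\boldsymbol{p},\boldsymbol{p}\rangle>0$.

**Lemma 1.** *For every $v\in\mathcal{V}$,*
$$\frac{\partial a}{\partial s_v}=\frac{p_v\,q_v}{\operatorname{var}(r_x)}.$$

*Proof of Lemma 1.* The normal equations give $\langle\boldsymbol{p},\boldsymbol{q}\rangle=0$ for all $\boldsymbol{s}$. Differentiating with respect to $s_v$, denoted by a prime, yields
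$$0=p_vq_v+\langle\boldsymbol{p}',\boldsymbol{q}\rangle+\langle\boldsymbol{p},\boldsymbol{q}'\rangle.$$
Both $\boldsymbol{p}'$ and $\boldsymbol{q}'+a'\boldsymbol{p}$ are combinations of the rows of $\mathbf{A}_{\mathcal{Z}}$, and so are orthogonal to $\boldsymbol{p}$ and $\boldsymbol{q}$. The equation therefore reads $0=p_vq_v-a'\langle\boldsymbol{p},\boldsymbol{p}\rangle$. □

*Proof of Theorem 1(b).* As $r_x$ is non-Gaussian, some non-Gaussian $e_w$ has $p_w\neq0$, and the Darmois-Skitovitch theorem gives $q_w=0$. The partial covariance of $e_w$ and $y$ given $\{x\}\cup\mathcal{Z}$ is $\operatorname{cov}(e_w,r_y)=s_wq_w$. By (F) its vanishing comes from a d-separation, so $q_w=0$ for *all* $\boldsymbol{s}$.

Now vary $s_x$ alone. By (2), $e_x$ does not occur in $\boldsymbol{z}$, so $s_x$ does not occur in the normal equations of any regression on $\boldsymbol{z}$. Hence $\boldsymbol{p}$ stays fixed. So does
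$$\boldsymbol{h}=\boldsymbol{q}+a\boldsymbol{p}=\mathbf{A}_y-(\boldsymbol{c}+a\boldsymbol{b})^T\mathbf{A}_{\mathcal{Z}},$$
which is orthogonal to the rows of $\mathbf{A}_{\mathcal{Z}}$ and thus represents the residual of $y$ on $\boldsymbol{z}$. Since $q_w$ remains zero, $a=h_w/p_w$ stays fixed too. Lemma 1 with $v=x$ now gives $0=p_xq_x=\alpha-a$. □

*Proof of Theorem 1(c).* If $\mathcal{Z}$ is admissible, then $a=\alpha$ for all $\boldsymbol{s}$ by the back-door criterion. By Lemma 1, $p_vq_v=0$ for every $v$. Thus $r_x$ and $r_y$ are functions of disjoint sets of independent disturbances, and so are independent. □
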